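# Does In-Context Dimensionality Reduction Survive the Causal Mask?

Claude

*Autonomous unpublished manuscript*

## Abstract

De Senneville et al. (2026) explain the low-dimensional image representations of Large Vision Language Models (LVLMs) with an attention circuit that rebuilds the Gram matrix of the context inside a small subspace. Their convergence theorem needs bidirectional attention, no softmax, no normalization, and linearly independent inputs. We show that dimensionality reduction needs none of these. (1) With unchanged weights, their circuit converges under every block-causal mask, for every input and every full-rank initialization. At equal learning rate, the mask costs at most a factor two in the asymptotic rate. (2) Two causal softmax heads followed by normalization also converge globally on unit-norm inputs, at every temperature and with a learning rate independent of the context. (3) After one small change to either circuit, the required depth is bounded by an explicit polynomial.

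## 1 Introduction

A nearest centroid classifier sees its $M$ examples only through their pairwise dot products. A transformer can therefore move the examples into a fixed $M$-dimensional subspace without changing the prediction, provided it preserves their Gram matrix. De Senneville et al. (2026) found a small shared subspace in trained LVLMs. They also proved that a linear attention head can fill such a subspace by gradient descent, with an error that decays exponentially in depth.

The models they probe are causal, whereas their theorem is not, and they single this out as their strongest assumption. They test masking, softmax and normalization numerically, one at a time, but prove nothing about them. It thus remained open whether a decoder provably supports the mechanism.

**Our contributions are the following.** (I) We extend their theorem to all block-causal masks and to inputs of any rank, and we identify the rate and the limit. The unmasked case recovers their result on a larger range of learning rates. (II) We prove global convergence with the causal mask, softmax and normalization present together. (III) We give explicit polynomial depth bounds for a variant of each circuit.

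## 2 Related Work

**Dimensionality Reduction in Transformers.** The closest work is de Senneville et al. (2026). We take from it the linear circuit and the idea of excluding spurious limits through a growing determinant. Other works extract principal directions with attention (Maulen-Soto & Boyer, 2026; Wu et al., 2026), or read encoder blocks as gradient steps for Laplacian eigenmaps (Ravuri & Lawrence, 2025). Our softmax circuit lowers the per-point loss of stochastic neighbor embedding (Hinton & Roweis, 2002). It subtracts two attention maps, as in Ye et al. (2025).

**Causal Attention Theory.** A mask can change what a circuit computes: for in-context regression, causal linear attention need not reach the least-squares solution (Ding et al., 2024). Karagodin et al. (2024) prove clustering of causal attention from almost every initialization by treating the tokens in order. Buehlmaier (2026) uses the block-triangular Jacobian of causal layers. We use both devices.

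**Triangular Iterations.** Truncating an update to its triangular part is classical for eigenvector computation (Sanger, 1989). Gao et al. (2021) prove convergence of such a method from almost every initialization, using one energy per column. Our iteration is different, since the mask also acts on the target matrix, and our results hold for every full-rank initialization. The logarithmic norm of triangular truncation is due to Kwapień & Pełczyński (1970). Without a mask, explicit global rates are known for a closely related iteration (Jain et al., 2017).

## 3 Preliminaries

### 3.1 In-Context Setup

Token $i\le M$ carries a fixed input $x_i\in\mathbb R^{D_\uparrow}$ and a compressed state $z_{i,\ell}\in\mathbb R^{D_\downarrow}$, with $D_\downarrow\ge M\ge2$. These are the columns of $X$ and $Z_\ell$. We write
$$G=X^\top X,\qquad S_\ell=Z_\ell^\top Z_\ell,\qquad E_\ell=G-S_\ell,\qquad \mathcal E(Z_\ell)=\tfrac14\|E_\ell\|_F^2 .$$
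The eigenvalues of $G$ are $\lambda_1\ge\dots\ge\lambda_M\ge0$. The spectral norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

### 3.2 Motivation

De Senneville et al. use one linear head with
$$W_{KQ}=\operatorname{diag}(I_{D_\uparrow},-I_{D_\downarrow}),\qquad W_{OV}=\operatorname{diag}(0,\eta I_{D_\downarrow}),\tag{1}$$
which gives $Z_{\ell+1}=Z_\ell(I+\eta E_\ell)$. They prove $\mathcal E(Z_\ell)=O((1-2\eta\lambda_M)^{2\ell})$ when
$$\lambda_M>0,\qquad \operatorname{rank}Z_0=M,\qquad 0<\eta<\frac1{4(\lambda_1+\|E_0\|_F)} .\tag{2}$$
Their proof starts from the fact that the update is a gradient step on $\mathcal E$. This is lost under a mask, because an early token moves without regard to the errors it creates for later ones. Even boundedness then needs another argument.

## 4 Dimensionality Reduction through Causal Self-Attention

### 4.1 Linear Attention

**Assumptions.** Split the tokens into $m$ consecutive blocks. Define the mask $\Omega$ by $\Omega_{ji}=1$ if the block of $j$ precedes that of $i$, $\Omega_{ji}=\theta$ if the blocks coincide, and $\Omega_{ji}=0$ otherwise. Standard masks have $\theta=1$: then $m=1$ is bidirectional attention and $m=M$ is causal attention. The value $\theta=\frac12$ is needed only for Theorem 3(a).

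**Optimization.** With the weights (1), a masked layer computes
$$Z_{\ell+1}=Z_\ell(I+\eta T_\ell),\qquad T_\ell=\Omega\circ E_\ell,\tag{3}$$
where $\circ$ is the entrywise product.

**Convergence.** Put $\Lambda=\max(\lambda_1,\|Z_0\|^2)$ and $\gamma=1+\lceil\log_2m\rceil$. We assume
$$\operatorname{rank}Z_0=M,\qquad 0<\eta\le\frac1{9\gamma^2\Lambda}.\tag{4}$$
On symmetric matrices, define $\mathcal L(E)=G(\Omega\circ E)+(\Omega\circ E)^\top G$.

**Theorem 1.** *Let $\theta=1$ and assume (4). If $m=1$, the bound on $\eta$ may be relaxed to $\eta\le1/(3\Lambda)$.*

*(a) For every $X$, of any rank, $\mathcal E(Z_\ell)\to0$.*

*(b) The operator $\mathcal L$ has real spectrum. Its least eigenvalue $\mu$ lies in $[\lambda_M,2\lambda_M]$ and equals $2\lambda_M$ if $m=1$. If $\lambda_M>0$, then*
$$\mathcal E(Z_\ell)=O\big(\ell^{2m-2}(1-\eta\mu)^{2\ell}\big)=O\big(\exp(-2\eta\mu\ell)\big).$$

*(c) Let $m=M$ and $\lambda_M>0$. Write $Z_0=QR_0$ and $G=R^\top R$, where $Q^\top Q=I$ and $R_0,R$ are upper triangular with positive diagonal. Then $Z_\ell\to QR$. Moreover $\mu\le\lambda_M/(1-v_M^2/2)$ for every unit eigenvector $v$ of $G$ with eigenvalue $\lambda_M$.*

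Since $\Lambda\le\lambda_1+\|E_0\|_F$, the case $m=1$ contains the theorem under (2). Part (c) says that a causal model writes the Gram–Schmidt coordinates of its inputs in the basis $Q$. It also gives $\mu\approx\lambda_M$ when the last coordinate $v_M$ is small, which is consistent with the slowdown that de Senneville et al. observed numerically.

Some dependence on $m$ in (4) is necessary. Section B.4 shows that every fixed $\eta\in(0,1]$ diverges on some long causal context with $\Lambda=1$.

### 4.2 Softmax Attention with Normalization

**Assumptions.** We take $|x_i|=|z_{i,0}|=1$, as in the simulations of de Senneville et al. Fix any inverse temperature $\beta>0$.

**Optimization.** Putting a softmax on the head (1) is not enough. At a solution its attention is uniform, so it keeps adding the mean of the visible tokens. Centering cancels this mean without a mask, but cannot cancel the mean of every prefix.

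We therefore split (1) into two causal heads. The first has $W_{KQ}=\operatorname{diag}(\beta I,0)$ and $W_{OV}=\operatorname{diag}(0,\eta I)$. The second has $W_{KQ}=\operatorname{diag}(0,\beta I)$ and $W_{OV}=\operatorname{diag}(0,-\eta I)$. Their attention weights are
$$p_{ji}=\frac{e^{\beta x_j^\top x_i}}{\sum_{k\le i}e^{\beta x_k^\top x_i}},\qquad q_{ji}=\frac{e^{\beta z_{j,\ell}^\top z_{i,\ell}}}{\sum_{k\le i}e^{\beta z_{k,\ell}^\top z_{i,\ell}}}\qquad(j\le i).$$
After normalizing the compressed state, the layer is
$$\tilde z_i=z_{i,\ell}+\eta\sum_{j\le i}(p_{ji}-q_{ji})\,z_{j,\ell},\qquad z_{i,\ell+1}=\frac{\tilde z_i}{|\tilde z_i|}.\tag{5}$$

**Convergence.** Put $\mu_0=\beta e^{-2\beta}\lambda_M/M^2$.

**Theorem 2.** *Let $\operatorname{rank}Z_0=M$ and $0<\eta\le\min(1/4,1/\beta)$. For unit-norm inputs of any rank, the iteration (5) satisfies $\mathcal E(Z_\ell)\to0$. If $\lambda_M>0$, then $\mathcal E(Z_\ell)=O(\exp(-2\eta\mu_0\ell))$, and $Z_\ell\to QR$ as in Theorem 1(c).*

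The softmax is not assumed to be in its linear regime. **A causal softmax transformer with normalization and tied weights thus recovers all sample-to-sample similarities exactly in the limit of depth.**

### 4.3 How Many Layers Suffice

Like the original theorem, the rates above hide constants that depend on the trajectory. The obstacle to an explicit bound is that a token may drift very close to the span of its predecessors while they are still moving. Either of two small changes prevents this.

The first gives weight $\theta=\frac12$ to a token's own block. This is the average of two heads with weights (1), one that sees the token's block and one that does not. The second is input injection, as used in looped transformers (Yang et al., 2024): each token keeps a copy of its positional embedding $z_{i,0}$ and adds a small multiple of it at every layer.

**Theorem 3.** *Let $\lambda_M>0$.*

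*(a) Consider (3) with $\theta=\frac12$, under (4). Put $\ell_0=\big\lceil\frac{3}{\eta\lambda_M}\log\frac{\Lambda}{\lambda_{\min}(S_0)}\big\rceil$. For all $\ell\ge\ell_0$,*
$$\|E_\ell\|_F\le\sqrt M\,\lambda_M\Big(\frac{37\Lambda}{\lambda_M}\Big)^{m}\exp\Big(-\frac{\eta\lambda_M(\ell-\ell_0)}{12}\Big).$$

*(b) In the setting of Theorem 2, let $Z_0^\top Z_0=I$ and $0<\varepsilon\le1$. Put $c=\eta\mu_0\lambda_M/20$ and $\delta=\varepsilon c^{2M}$, and add $\delta z_{i,0}$ to $\tilde z_i$ in (5). Then every entry of $E_\ell$ has absolute value at most $\varepsilon$ for all*
$$\ell\ge M\Big\lceil\frac3c\log\frac2\delta\Big\rceil .$$

In (a), the mask enters only through $\gamma$ and through a delay of $O(m\log(37\Lambda/\lambda_M)/(\eta\lambda_M))$ layers. In (b), the choice $\beta=1$, $\eta=\frac14$ gives depth $O\big(M^3\lambda_M^{-2}(M\log(M/\lambda_M)+\log(1/\varepsilon))\big)$.

## 5 Conclusion

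Gram-preserving compression does not need access to future tokens. Each token can place itself relative to its predecessors, and this process converges globally with linear attention and with normalized softmax attention.

**Future Work.** It remains open whether the unmodified causal circuits converge in polynomial depth, and whether the delay linear in $m$ is necessary.

**Limitations.** We keep the assumption $D_\downarrow\ge M$, and we give no rate when $\lambda_M=0$. In (5), only the compressed part of the state is normalized. Our results concern constructed weights and do not show that trained LVLMs use them.

## References

- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- M. Buehlmaier. Spectral margins and memory routing in looped transformers. arXiv:2607.10681, 2026.
- A. de Senneville, X. Bou, J. Anger, R. Grompone, G. Facciolo. Are in-context images worth 10 dimensions? arXiv:2609.37659, 2026. Also titled *Are in-context images worth a few dimensions?*
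- N. Ding, T. Levinboim, J. Wu, S. Goodman, R. Soricut. CausalLM is not optimal for in-context learning. *ICLR*, 2024.
- W. Gao, Y. Li, B. Lu. Global convergence of triangularized orthogonalization-free method. arXiv:2110.06212, 2021.
- G. Hinton, S. Roweis. Stochastic neighbor embedding. *NeurIPS*, 2002.
- P. Jain, C. Jin, S. Kakade, P. Netrapalli. Global convergence of non-convex gradient descent for computing matrix squareroot. *AISTATS*, 2017.
- N. Karagodin, Y. Polyanskiy, P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.
- S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34, 1970.
- R. Maulen-Soto, C. Boyer. Attention-based PCA. arXiv:2605.18315, 2026.
- A. Ravuri, N. Lawrence. Transformers as unrolled inference in probabilistic Laplacian eigenmaps. arXiv:2507.21040, 2025.
- T. Sanger. Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks* 2, 1989.
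- L. Wu, C. Zhang, Y. Cao. Looped transformers with layer normalization provably learn the power method. arXiv:2606.00605, 2026.
- L. Yang, K. Lee, R. Nowak, D. Papailiopoulos. Looped transformers are better at learning learning algorithms. *ICLR*, 2024.
- T. Ye et al. Differential transformer. *ICLR*, 2025.

## Supplementary Material Overview

- Sec. A: Two General Tools
- Sec. B: Proof of Theorem 1
- Sec. C: Proof of Theorem 2
- Sec. D: Proof of Theorem 3

When the layer index is omitted, a prime marks the next layer.

## A Two General Tools

The first lemma is a discrete form of a standard Lyapunov argument (see Benaïm, 1999).

**Lemma 4.** *Let $(\xi_\ell)$ lie in a compact metric space. Let $f$ and $\varphi\ge0$ be continuous, with*
$$f(\xi_{\ell+1})\le f(\xi_\ell)-\varphi(\xi_\ell)+o(1).$$
*Suppose that $\mathcal V=\{f(\xi):\xi\text{ is a limit point and }\varphi(\xi)=0\}$ has empty interior. Then $f(\xi_\ell)$ converges and $\varphi(\xi_\ell)\to0$.*

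*Proof.* Write $f_\ell=f(\xi_\ell)$. If $f_\ell$ does not converge, choose $t\notin\mathcal V$ with $\liminf f_\ell<t<\limsup f_\ell$. By compactness there is $\epsilon>0$ such that, for large $\ell$, $|f_\ell-t|\le\epsilon$ implies $\varphi(\xi_\ell)\ge\epsilon$.

For large $\ell$ the $o(1)$ term is below $\epsilon$. Then $f_\ell\le t-\epsilon$ gives $f_{\ell+1}\le t$, and $f_\ell\in[t-\epsilon,t]$ gives $f_{\ell+1}\le f_\ell$. So $f_\ell$ eventually stays at most $t$, a contradiction. Finally, $\varphi(\xi_\ell)\le f_\ell-f_{\ell+1}+o(1)\to0$. ∎

**Lemma 5 (Ostrowski).** *Suppose $E_\ell\to0$ and $E_{\ell+1}=JE_\ell+O(\|E_\ell\|^2)$ for a fixed linear map $J$. Then $\|E_\ell\|=O(\tau^\ell)$ for every $\tau$ larger than the spectral radius of $J$.*

*Proof.* Choose a norm in which $J$ has operator norm below $\tau$. In that norm, $E_\ell$ eventually shrinks by the factor $\tau$ at every layer. ∎

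## B Proof of Theorem 1

**Proof outline.**

- **Descent and boundedness.** We bound $\|Z_\ell\|$ and show that each block lowers its own loss.
- **Convergence to zero error.** By induction on the blocks, all limit points are critical. Near a spurious one, a bounded volume would grow geometrically.
- **Exponential convergence rate.** The linearization is block triangular with self-adjoint diagonal blocks.

### B.1 Descent and boundedness

This subsection covers both $\theta=1$ and $\theta=\frac12$. Put $K=3\Lambda$ under (4), and $K=\Lambda$ in the relaxed case $m=\theta=1$. In both cases $\eta K\le\frac13$. We claim that
$$\|Z_\ell\|^2\le K\quad\text{for all }\ell.\tag{6}$$
Assume this at one layer. Since $G$ and $S$ are positive semidefinite, $\|E\|\le K$.

In the relaxed case, $Z'=Z(I-\eta S)+\eta ZG$. The map $s\mapsto s(1-\eta s^2)$ increases on $[0,\sqrt\Lambda]$. Hence $\|Z'\|\le\sqrt\Lambda(1-\eta\Lambda)+\eta\Lambda\sqrt\Lambda=\sqrt\Lambda$.

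Now assume (4), and let $\mathcal D(E)$ be the block-diagonal part of $E$. Halving the list of blocks recursively writes $T-\theta\mathcal D(E)$ as a sum of $\lceil\log_2m\rceil$ matrices. Each consists of submatrices of $E$ on disjoint rows and disjoint columns, so each has norm at most $\|E\|$. Thus $\|T\|\le\gamma K$ and $\eta\|T\|^2\le\Lambda$. Also
$$T+T^\top=E+(2\theta-1)\mathcal D(E)\preceq2\lambda_1I-S.\tag{7}$$
For $N=ZZ^\top$, these bounds give
$$N'=Z\big(I+\eta(T+T^\top)+\eta^2TT^\top\big)Z^\top\preceq(1+\eta K)N-\eta N^2.\tag{8}$$
The map $x\mapsto(1+\eta K)x-\eta x^2$ increases on $[0,K]$ and fixes $K$. This proves (6).

Fix a block $b$. Let $Y$ hold its compressed states and $P$ those of all earlier blocks, with $P$ empty if $b=1$. Put $E_{PY}=G_{PY}-P^\top Y$ and $E_{YY}=G_{YY}-Y^\top Y$, and define
$$f(P,Y)=\tfrac12\|E_{PY}\|_F^2+\tfrac\theta4\|E_{YY}\|_F^2,\qquad F=-\nabla_Yf=PE_{PY}+\theta YE_{YY}.$$
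Then (3) reads $Y'=Y+\eta F$. By (6), every point of the segment from $Y$ to $Y'$ has squared spectral norm at most $K$. Since $-E_{YY}\preceq Y^\top Y$, the second derivative of $f(P,\cdot)$ in a direction $\Delta$ is, on this segment,
$$\|P^\top\Delta\|_F^2+\tfrac\theta2\|Y^\top\Delta+\Delta^\top Y\|_F^2-\theta\operatorname{tr}(E_{YY}\Delta^\top\Delta)\le4K\|\Delta\|_F^2 .$$
Therefore
$$f(P,Y')\le f(P,Y)-\eta(1-2\eta K)\|F\|_F^2\le f(P,Y)-\tfrac\eta3\|F\|_F^2.\tag{9}$$

### B.2 Convergence to zero error

Let $\theta=1$. By induction on $b$, assume $P_\ell^\top P_\ell\to G_{PP}$. We must show that $f(P_\ell,Y_\ell)\to0$.

**Limit points are critical.** By (3), $P_{\ell+1}-P_\ell\to0$. So (9) gives the inequality of Lemma 4 with $\varphi=\frac\eta3\|F\|_F^2$.

All limit points of $P_\ell$ have the same Gram matrix, so any two differ by an orthogonal map of $\mathbb R^{D_\downarrow}$. The critical values of $f(P,\cdot)$ are thus the same for all of them, and form a null set by Sard's theorem. By Lemma 4, $f(P_\ell,Y_\ell)$ has a limit $f_\infty$, and $F=0$ at every limit point.

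**Spurious critical points are expanding.** Let $(P,Y)$ be a limit point. Since $P^\top P=G_{PP}$ and $D_\downarrow\ge M$, there is $Y_*$ with $f(P,Y_*)=0$. Indeed, take any factorization of $G$ in $\mathbb R^{D_\downarrow}$ and apply an orthogonal map sending its first columns to $P$. With $\Delta=Y_*-Y$,
$$E_{PY}=P^\top\Delta,\qquad E_{YY}=Y^\top\Delta+\Delta^\top Y+\Delta^\top\Delta .$$
Let $v$ be a unit eigenvector of $E_{YY}$ with eigenvalue $e$. Then $e=2(\Delta v)^\top Yv+|\Delta v|^2$, so
$$0=(\Delta v)^\top Fv=|E_{PY}v|^2+\tfrac12e^2-\tfrac12e\,|\Delta v|^2 .$$
This excludes $e<0$, and it shows that $e=0$ forces $E_{PY}v=0$. Hence $E_{YY}\succeq0$, and $E_{YY}=0$ only if $f(P,Y)=0$.

Suppose $f_\infty>0$. Then $\det(I+\eta E_{YY})>1$ at every limit point. By compactness, this determinant exceeds a constant larger than one at all late layers.

**The volume is bounded.** The matrix $I+\eta T_\ell$ is block triangular. Its diagonal blocks are positive definite, because $\eta\|E_\ell\|\le\frac13$. So $Z_\ell$ keeps full rank, and
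$$\nu_\ell=\frac{\det\big((P_\ell\ Y_\ell)^\top(P_\ell\ Y_\ell)\big)}{\det(P_\ell^\top P_\ell)}>0\qquad\text{satisfies}\qquad \nu_{\ell+1}=\nu_\ell\det(I+\eta E_{YY,\ell})^2 .$$
Thus $\nu_\ell\to\infty$. But Fischer's inequality gives $\nu_\ell\le\det(Y_\ell^\top Y_\ell)$, which is bounded by (6). Hence $f_\infty=0$, proving (a).

### B.3 Exponential convergence rate

Expanding $S'$ gives $E'=E-\eta\mathcal L(E)+O(\|E\|^2)$.

Let $\mathcal H_b$ be the space of symmetric matrices supported on the entries $(j,i)$ with $\max(j,i)$ in block $b$. These spaces form an orthogonal decomposition of the symmetric matrices. For $E\in\mathcal H_b$, the matrix $T=\Omega\circ E$ keeps exactly the columns of $E$ in block $b$. So $\mathcal L$ maps $\mathcal H_b$ into $\bigoplus_{k\ge b}\mathcal H_k$ and is block triangular.

For $E,\hat E\in\mathcal H_b$ and $\hat T=\Omega\circ\hat E$,
$$\langle\hat E,\mathcal L(E)\rangle=2\operatorname{tr}(\hat T^\top GT),\qquad \|T\|_F^2\le\|E\|_F^2\le2\|T\|_F^2 .\tag{10}$$
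Each diagonal block of $\mathcal L$ is therefore self-adjoint, with spectrum in $[\lambda_M,2\lambda_1]$.

To bound $\mu$ from above, let $Gv=\lambda_Mv$ with $|v|=1$. Let $b$ be the last block on which $v$ is nonzero, and let $v^{(b)}$ agree with $v$ on that block and vanish elsewhere. Then $T=vv^{(b)\top}$ comes from some $E\in\mathcal H_b$, whose Rayleigh quotient is at most $2\lambda_M$ by (10). If $m=1$, then $T=E$ always, so $\mu=2\lambda_M$. If $m=M$, take instead the $T$ whose last column is $v$ and whose other columns vanish. Its quotient is $2\lambda_M/(2-v_M^2)$.

Let $\lambda_M>0$, $J=I-\eta\mathcal L$ and $\tau=1-\eta\mu$. Since $2\eta\lambda_1\le\frac23$, we have $\tau\in(0,1)$, and the $m$ diagonal blocks of $J$ have norm at most $\tau$. Block triangularity gives $\|J^\ell\|=O((\ell+1)^{m-1}\tau^\ell)$. Choose $\tau<\tau_1<\sqrt\tau$. Lemma 5 gives $\|E_\ell\|=O(\tau_1^\ell)$, and then
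$$E_\ell=J^\ell E_0+\sum_{k<\ell}J^{\ell-1-k}\,O(\tau_1^{2k})=O(\ell^{m-1}\tau^\ell).$$
As $\tau<e^{-\eta\mu}$, this proves (b).

If $m=M$, then $Z_\ell=QR_\ell$ with $R_\ell$ upper triangular with positive diagonal, and $R_\ell^\top R_\ell\to G$. Continuity of the Cholesky factorization gives $R_\ell\to R$, which completes (c). ∎

### B.4 The learning rate must depend on the context length

Let $m=M$, $\theta=1$, $0<\eta\le1$ and $Z_0=I_M$. Let $G$ be the Toeplitz matrix whose symbol is $1$ on $[-\pi/2,\pi/2]$ and $\frac12$ elsewhere. Then $\frac12I\preceq G\preceq I$, and its entries at distance $d\ge1$ from the diagonal equal $\sin(\pi d/2)/(2\pi d)$. For the unit vector $w_k=e^{\mathrm i\pi k/2}/\sqrt M$,
$$\|Z_1\|\ge\operatorname{Im}(w^*Z_1w)=\eta\sum_{d<M,\ d\text{ odd}}\frac{1-d/M}{2\pi d}\ge\eta\,\frac{\log M-1}{4\pi}.$$
So $\eta\|Z_1\|^2\ge8$ for large $M$.

Now suppose $s=\|Z\|^2\ge8/\eta$, and let $u$ be a unit top eigenvector of $S$. Inequality (7), which holds for every $Z$, gives
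$$(Zu)^\top Z'u=s(1+\eta u^\top Tu)\le s(1+\eta-\eta s/2)\le-2s .$$
Hence $\|Z'\|\ge2\|Z\|$, and the iteration diverges.

## C Proof of Theorem 2

We follow the same three steps. The first token never moves. Fix $i\ge2$, and write $P=(z_1,\dots,z_{i-1})$, $z=z_i$ and $g=(G_{ji})_{j<i}$. A subscript $<$ selects the first $i-1$ coordinates.

### C.1 Descent

Both self-attention logits equal $\beta$. For $y\in\mathbb R^{D_\downarrow}$, define
$$p=\operatorname{softmax}(\beta g,\beta),\qquad q=\operatorname{softmax}(\beta P^\top y,\beta),\qquad f(P,y)=\beta^{-1}\mathrm{KL}(p\,\|\,q).$$
At $y=z$ these are the attention weights in (5). Because the last logits agree, $f=0$ if and only if $P^\top y=g$. Differentiation gives
$$F:=-\nabla_yf=P(p-q)_<,\qquad\nabla_y^2f=\beta PH(q)P^\top,\qquad H(q)=\operatorname{diag}(q_<)-q_<q_<^\top .$$
By Cauchy–Schwarz, $H(q)\succeq q_i\operatorname{diag}(q_<)$. If $|y|\le1$, all logits lie in $[-\beta,\beta]$, so $q_i\ge1/M$ and $q_j\ge e^{-2\beta}/M$. Also $PH(q)P^\top\preceq\sum_{j<i}q_jz_jz_j^\top$. Thus
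$$0\preceq PH(q)P^\top\preceq I\ \text{ for all }y,\qquad H(q)\succeq e^{-2\beta}M^{-2}I\ \text{ for }|y|\le1.\tag{11}$$

The update (5) takes the form
$$rz'=\alpha z+\eta F,\qquad\alpha=1+\eta(p_i-q_i)\in[\tfrac34,\tfrac54],\qquad r=|\tilde z_i|\in[\tfrac12,\tfrac32],\tag{12}$$
where the range of $r$ follows from $\|p-q\|_1\le2$. Since $z$ and $z'$ are unit vectors,
$$\eta F^\top(z'-z)=(rz'-\alpha z)^\top(z'-z)=\tfrac{r+\alpha}2|z'-z|^2\ge\tfrac58|z'-z|^2 .$$
With (11) and $\beta\le1/\eta$, this gives
$$f(P,z')\le f(P,z)-\tfrac1{8\eta}|z'-z|^2.\tag{13}$$

### C.2 Convergence to zero error

Assume inductively that $P_\ell^\top P_\ell\to G_{PP}$. The two attention maps of each earlier token then agree in the limit, so $P_{\ell+1}-P_\ell\to0$.

If $z'=z$, then $\eta F=(r-\alpha)z$, so $z$ is a critical point of $f(P,\cdot)$ on the unit sphere. As in Section B.2, the critical values form a null set that is the same for all limit points $P$. By (13) and Lemma 4, $f(P_\ell,z_{i,\ell})$ tends to some $f_\infty$, and $z'=z$ at every limit point.

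At a limit point, choose a unit vector $z_*$ with $P^\top z_*=g$, again as in Section B.2. Convexity of $f(P,\cdot)$ gives
$$f_\infty=f(P,z)-f(P,z_*)\le F^\top(z_*-z)=\frac{\alpha-r}{\eta}\,(1-z^\top z_*).$$
If $f_\infty>0$, then $\alpha>r$ at every limit point. So $\alpha/r$ exceeds a constant larger than one at all late layers.

Each layer multiplies $Z$ on the right by an upper triangular matrix with positive diagonal. Hence the span of $P_\ell$ never changes. By (12), the distance $\rho$ from $z$ to this span obeys $\rho'=(\alpha/r)\rho$. It starts positive and never exceeds one, a contradiction. Thus $f_\infty=0$, and induction gives $E_\ell\to0$.

### C.3 Exponential convergence rate

Let $\lambda_M>0$ and $e_i=g-P^\top z$. The vectors $e_2,\dots,e_M$ determine $E$, whose diagonal is zero. From (12),
$$z'-z=\eta\beta(I-zz^\top)PH(p)\,e_i+O(|e_i|^2).$$
Substitute this formula, and its analogues for the earlier tokens, into
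$$e_i'=e_i-P^\top(z'-z)-(P'-P)^\top z'.$$
Replacing entries of $S$ by those of $G$ in the coefficients costs $O(\|E\|^2)$. The last term is then linear in $e_2,\dots,e_{i-1}$. So the linearization is block triangular, with diagonal blocks
$$I-\eta\beta\,(G_{PP}-gg^\top)H(p).$$
The matrix $G_{PP}-gg^\top$ is a Schur complement in a principal submatrix of $G$. It therefore lies between $\lambda_MI$ and $G_{PP}$. By (11), applied at an exact solution, the eigenvalues of these blocks lie in $[0,1-\eta\mu_0]$.

Lemma 5 with $\tau=e^{-\eta\mu_0}$ gives the rate. The limit is identified as in Section B.3. ∎

## D Proof of Theorem 3

### D.1 Linear attention

**The states stay independent.** The column space of $Z_\ell$ is constant, so we may take $D_\downarrow=M$. Put $\sigma_\ell=\lambda_{\min}(S_\ell)=\lambda_{\min}(N_\ell)$. For $\theta=\frac12$ we have $T+T^\top=E$. Dropping $\eta^2TT^\top$ from the identity in (8) gives
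$$N'\succeq(1+\eta\lambda_M)N-\eta N^2 .$$
The corresponding scalar map increases on $[0,K]$, so
$$\sigma_{\ell+1}\ge(1+\eta\lambda_M/2)\min(\sigma_\ell,\lambda_M/2).$$
Since $\log(1+x/2)\ge x/3$ on $[0,1]$, we get $\sigma_\ell\ge\lambda_M/2$ for all $\ell\ge\ell_0$.

**A weighted error contracts.** Let $\ell\ge\ell_0$. Let $T_b$ be the $b$-th block column of $T$, and put $a_b=\|T_b\|_F$. In the notation of Section B.1, $a_b^2=2f$ and $F=ZT_b$, so $\|F\|_F^2\ge\lambda_Mf$.

By (9), updating $Y$ multiplies $a_b$ by at most $1-\eta\lambda_M/6$. Updating $P$ afterwards changes it by at most $\|(P'-P)^\top Y'\|_F$. Using (6),
$$a_b'\le(1-\eta\lambda_M/6)\,a_b+\eta K\sum_{k<b}a_k .$$
Put $\omega=\lambda_M/(37\Lambda)$ and $\Psi=\sum_b\omega^{b-1}a_b$. Since $K\omega/(1-\omega)\le\lambda_M/12$,
$$\Psi'\le(1-\eta\lambda_M/12)\Psi .$$
Finally, $\Psi_{\ell_0}\le2\|T_{\ell_0}\|_F\le6\sqrt M\Lambda$ and $\|E\|_F\le2\|T\|_F\le2\omega^{1-m}\Psi$. Together with $12\Lambda\le\lambda_M/\omega$, these prove (a). ∎

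### D.2 Softmax attention

Let $u_1,\dots,u_M$ be the columns of $Z_0$, and let $z_1^*,\dots,z_M^*$ be those of $Z_0R$. Fix $i\ge2$. At every layer, token $i$ has the form
$$z=y+\rho u_i,\qquad y\in\operatorname{span}(u_1,\dots,u_{i-1}).$$
The vector being normalized has length at most $2$ and $u_i$-coordinate $\alpha\rho+\delta$. By induction, $\rho\ge\delta/2$ at every layer.

Write likewise $z_i^*=y_*+\rho_*u_i$. Since $\rho_*^2=R_{ii}^2$ is a Schur complement, $\rho_*^2\ge\lambda_M$. As $\lambda_M\le1$, $\eta\beta\le1$ and $M\ge2$, we also have $\rho_*\ge80c$. Define
$$V(z)=\frac{|z-z_i^*|}{\sqrt\rho}.$$
This is an increasing function of the hyperbolic distance to $z_i^*$ in the half-space $\rho>0$. Along the trajectory, $|z-z_i^*|\le V(z)\le\sqrt{8/\delta}$.

**An ideal step contracts $V$.** Let $z^\circ$ be the successor of $z$ when the predecessors equal $z_1^*,\dots,z_{i-1}^*$ and nothing is injected. By (12), $z^\circ=(z+hF)/|z+hF|$ with $h=\eta/\alpha\in[\frac45\eta,\frac43\eta]$.

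Integrating the Hessian from $y_*$ to $y$ and using (11), we get $F=\bar H(y_*-y)$, where $\mu_0I\preceq\bar H\preceq\beta I$ on the span of the predecessors. Hence
$$F^\top(y_*-y)\ge\max\big(|F|^2/\beta,\ \mu_0|y-y_*|^2\big).$$
Using $|z+hF|\le1+hF^\top z+\frac12h^2|F|^2$ and $h\beta\le\frac43$,
$$\tfrac12V(z^\circ)^2=\frac{|z+hF|-(z+hF)^\top z_i^*}{\rho}\le\tfrac12V(z)^2-\frac{h\mu_0}{3\rho}|y-y_*|^2 .$$
Since $z$ and $z_i^*$ are unit vectors, $|\rho-\rho_*|\le2|y-y_*|/\rho_*$. So $|z-z_i^*|^2\le5|y-y_*|^2/\lambda_M$. It follows that $V(z^\circ)^2\le(1-\frac8{75}\eta\mu_0\lambda_M)V(z)^2$, and therefore
$$V(z^\circ)\le(1-c)V(z).\tag{14}$$

**The true step is close to the ideal one.** Put $d_k=\delta c^{-2(k-1)}$, so that $\delta\le d_k\le\varepsilon/2$ for $1\le k\le M$. Suppose $|z_j-z_j^*|\le d_{i-1}$ for all $j<i$, and set $\xi=4d_{i-1}=4c^2d_i$.

The true and ideal logits differ by at most $\beta d_{i-1}$. So the weights $q$ differ by at most $2\beta d_{i-1}$ in $\ell^1$ norm. The two values of $\alpha$ then differ by at most $\xi$, and the two vectors before normalization differ by at most
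$$2\eta\beta d_{i-1}+2\eta d_{i-1}+\delta\le\xi .$$
The ranges in (12) now give
$$|z'-z^\circ|\le4\xi,\qquad\rho(z')\ge\frac{1-2\xi}{1+2\xi}\,\rho(z^\circ)\ge(1-4\xi)\rho(z^\circ).$$
From $\rho_*\le\rho(z^\circ)+|z^\circ-z_i^*|$ we get $\rho(z^\circ)^{-1/2}\le(1+V(z^\circ))/\rho_*$. As $4\xi\le\frac12$,
$$V(z')\le(1+4\xi)\Big(V(z^\circ)+\frac{4\xi}{\rho_*}\big(1+V(z^\circ)\big)\Big)\le\Big(1+\frac{10\xi}{\rho_*}\Big)V(z^\circ)+\frac{6\xi}{\rho_*}.$$
Since $\xi/\rho_*\le cd_i/20$, inequality (14) yields
$$V(z')\le(1-c/2)V(z)+cd_i/3.\tag{15}$$

**Induction on the tokens.** Let $L=\lceil\frac3c\log\frac2\delta\rceil$. We claim that $|z_{i,\ell}-z_i^*|\le d_i$ for all $\ell\ge(i-1)L$. The first token always equals $u_1=z_1^*$. If the claim holds for all tokens before $i$, then (15) applies from layer $(i-2)L$ on. For $\ell\ge(i-1)L$ it gives
$$V(z_{i,\ell})\le e^{-cL/2}\sqrt{8/\delta}+\tfrac23d_i\le\delta+\tfrac23d_i\le d_i ,$$
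which proves the claim.

For $\ell\ge ML$, every token is thus within $\varepsilon/2$ of its target. Tokens and targets are unit vectors, and the targets have Gram matrix $G$. So every entry of $E_\ell$ has absolute value at most $\varepsilon$. ∎
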